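# Boundary Layers in Distributions-based Data-Consistent Inversion when Predictability Fails

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distributions-based approach to data-consistent inversion re-weights predicted samples so that their empirical distribution function is as close as possible in $L^2$ to an observed distribution function. It returns an answer even when a fraction $\varepsilon$ of the observed data lies outside the predicted support. We determine the large-sample answer as $\varepsilon\to0$ when that support is a smooth, strongly convex body in $\mathbb R^d$, $d\ge2$. The unpredictable data rearrange the predictable data in a boundary layer of depth $\varepsilon^{1/d}$. The largest error over convex events is asymptotic to $C\varepsilon^{1/d}$, where $C$ is a surface integral that is positive whenever the unpredictable data have a density. After rescaling, the mass in the layer concentrates on two sheets if $d=2$ and on infinitely many sheets if $d\ge3$. The corresponding error is at most $\varepsilon$ for one quantity of interest, for box-shaped supports, and for fits based on divergences or Wasserstein distances.

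## 1. Introduction

Data-consistent inversion (DCI) seeks a probability measure on the parameters of a model whose push-forward is a given observed distribution. Bergstrom, Butler, and Wildey [3] compute such a measure from a quadratic program (QP), introduced in [1], that fits a weighted empirical distribution function (EDF) to the observed cumulative distribution function (CDF). Their analysis rests on a predictability assumption, which requires in particular that the model can produce all of the observed data.

The QP has a solution whether or not this assumption holds, and noise or model error can easily put some data out of reach. We ask what the method computes when a small fraction $\varepsilon$ of the data is unpredictable. One might expect that at most $\varepsilon$ of the probability is affected. This is true for one quantity of interest (QoI). For $d$ of them, the affected probability is of order $\varepsilon^{1/d}$.

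### 1.1. Comparison to related work

The convergence results of [1, 3, 4], and the recent projection methods of [2], assume that the observed data lie in the range of the model. The closest work without that assumption is by Li, Wang, and Yang [8]. They show that minimizing a $\phi$-divergence returns the observed law conditioned on the range, and that minimizing a Wasserstein distance moves each observation to its nearest point in the range. Both answers are within $\varepsilon$, in total variation, of the predictable part of the data. The $L^2$ distance between CDFs is not covered there.

Projection onto positive measures on a set, in a kernel norm, is called pseudo-balayage in potential theory; see [6, 12] for existence and characterizations. Our kernel is the covariance of the Brownian sheet, so the problem without sign and mass constraints is a prediction problem for the sheet. Dalang and Russo [5] studied that problem along planar separation lines, and Khmaladze [7] constructed innovations in star-shaped sets.

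The exponent $1/d$ appears in the classical bound for the discrepancy over convex sets in terms of the *uniform* distance between CDFs [9]. The QP controls only the $L^2$ distance, for which the usual smoothing argument gives the weaker bound $O(\varepsilon^{2/(2d+1)})$ and no lower bound.

For $d=3$, the dual of the one-dimensional problem that governs our layer is essentially Robbins' example in optimal control [10]. The infinite accumulation of contact points in that example is his discovery.

### 1.2. Contributions

We find the exact leading term of the error and the limiting profile of the solution. To our knowledge, neither the order of the error nor the boundary layer was known. The main tool is a factorization of the QP objective, valid in every dimension, into CDFs that are oriented along the outward normal of the predicted support.

### 1.3. Organization

Section 2 describes the setting, and Section 3 identifies the large-sample limit of the QP. Section 4 contains the main results, with the longer proofs in the appendices. Section 5 works out an example, and conclusions follow in Section 6.

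## 2. Data-Consistent Inversion without Predictability

### 2.1. Terminology and Notation

Let $Q:\Lambda\to\mathcal D$ be the QoI map. The predicted measure $P_{\rm pred}$ is the push-forward of an initial measure $P_{\rm init}$. We assume that $\mathcal D$ is the support of $P_{\rm pred}$ and is a compact subset of $\Omega=(0,1)^d$.

All measures on the data space are finite, possibly signed, and compactly supported in $\Omega$. We write $\sigma(v)=\int v\,d\sigma$ and $F_\sigma(x)=\sigma\{y:y\preceq x\}$, where $\preceq$ is the componentwise order. The QP uses the norm $\|\cdot\|$ of the inner product
$$\langle\sigma,\sigma'\rangle=\int_\Omega F_\sigma F_{\sigma'}\,dx=\iint K\,d\sigma\,d\sigma',\qquad K(y,y')=\prod_{k=1}^d\bigl(1-\max\{y_k,y_k'\}\bigr).$$

The observed measure is
$$P_{\rm obs}=(1-\varepsilon)P_0+\varepsilon\eta,$$
where $P_0$ and $\eta$ are probability measures with $P_0(\mathcal D)=1$ and $\eta(\mathcal D)=0$. We measure the error of a probability measure $P$ on $\mathcal D$ by
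$$\Delta(P)=\sup\{|P(B)-P_0(B)|:B\text{ a convex Borel set}\}.$$
This is at most the total variation distance $d_{\rm TV}(P,P_0)$, which is the same supremum over all Borel sets.

The following assumption is in force from Section 4 on.

**Assumption 2.1.** The dimension satisfies $d\ge2$. The set $\mathcal D$ is a convex body whose boundary $\Gamma$ is $C^\infty$ with positive Gaussian curvature. The measure $P_0$ has a density $\rho$ that is continuous and positive on $\mathcal D$. The measure $\eta$ gives no mass to any hyperplane $\{y_k=c\}$.

We denote by $\nu(p)$ the outward unit normal at $p\in\Gamma$ and by $S$ the surface measure. For $x$ near $\Gamma$, $p(x)$ is the nearest point of $\Gamma$ and $h(x)$ is the signed distance to $\Gamma$, positive inside $\mathcal D$. The Gauss map is a diffeomorphism, so
$$\Gamma^*=\{p\in\Gamma:\nu_1(p)\cdots\nu_d(p)\neq0\}$$
has full surface measure. We write $s(p)$ for the vector of signs of $\nu(p)$.

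### 2.2. Density-Based Solutions

Suppose that all the densities exist and that $\pi_{\rm pred}>0$ on $\mathcal D$. The method of [4] weights a parameter $\lambda$ by $\pi_{\rm obs}/\pi_{\rm pred}$ evaluated at $Q(\lambda)$. On $\mathcal D$ this ratio is $(1-\varepsilon)\rho/\pi_{\rm pred}$. After normalization, the method therefore returns an update $P_{\rm update}$ whose push-forward is exactly $P_0$. This is why we take $P_0$ as the benchmark.

### 2.3. An illustrative example

Let $\mathcal D$ be a disk, let $P_0$ be uniform, and let $\eta$ lie below and to the left of all of $\mathcal D$. On the lower left arc, the observed CDF equals $\varepsilon$. Just outside that arc, every feasible CDF is zero.

Informally, the QP must raise its CDF by $\varepsilon$ soon after the arc is crossed, and it does so by borrowing mass from further inside. At depth $h$ the CDF of $P_0$ is only of order $h^2$, so the borrowing must reach depth $\sqrt\varepsilon$ along the whole arc. Section 5 gives the precise result.

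## 3. Empirical Distributions and Their Limit

Given finitely many nodes in $\mathcal D$, the QP returns the probability measure on those nodes that minimizes $\|P-P_{\rm obs}\|$. The naïve algorithm of [3] takes the predicted samples as nodes. The binning algorithm takes one node from each cell of a partition of $\mathcal D$, and divides its weight among the samples in that cell.

**Lemma 3.1.** There is a unique probability measure $P^\varepsilon$ on $\mathcal D$ that minimizes $\|P-P_{\rm obs}\|$. If the node sets converge to $\mathcal D$ in Hausdorff distance, then the solutions of the QP converge weakly to $P^\varepsilon$.

*Proof.* Since $K$ is continuous, the squared objective is weakly continuous on the weakly compact set of probability measures on $\mathcal D$. It is also strictly convex, which gives existence and uniqueness. Moving the mass of $P^\varepsilon$ to the nearest nodes produces feasible measures that converge weakly to $P^\varepsilon$. Hence every weak limit point of the QP solutions is a minimizer. ∎

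For a box, and in particular for an interval, the limit is harmless.

**Proposition 3.2.** If $\mathcal D=\prod_k[l_k,u_k]$, then $d_{\rm TV}(P^\varepsilon,P_0)\le\varepsilon$.

*Proof.* Let $\hat y$ be the point of $\mathcal D$ nearest to $y$, and let $w(y)=\prod_k\min\{1,(1-y_k)/(1-u_k)\}$. On $\mathcal D$ we have $K(\cdot,y)=w(y)K(\cdot,\hat y)$, and $K(\cdot,u)$ is constant. Put
$$P=(1-\varepsilon)P_0+\varepsilon\int\bigl(w(y)\delta_{\hat y}+(1-w(y))\delta_u\bigr)\,d\eta(y).$$
Then $\langle P-P_{\rm obs},\delta_x\rangle$ is constant for $x\in\mathcal D$. Thus $P-P_{\rm obs}$ is orthogonal to every difference of feasible measures, and $P=P^\varepsilon$. ∎

## 4. Theoretical results

### 4.1. Oriented Distribution Functions

For $x,y\in(0,1)$, define
$$\ell_-(x,y)=\mathbb I(y\le x),\qquad \ell_+(x,y)=\frac{1-y}{1-x}\,\mathbb I(y>x),\qquad \ell_0=\ell_-+\ell_+,$$
$$D_-=-\partial_x,\qquad D_+=\partial_x+\frac1{1-x},\qquad D_0=\frac1{1-x}.$$
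For $s\in\{-,0,+\}^d$, let $D_s$ apply $D_{s_k}$ in the $k$th variable for each $k$, and let
$$F^s\sigma(x)=\int\prod_k\ell_{s_k}(x_k,y_k)\,d\sigma(y).$$
The pattern $s=(-,\dots,-)$ gives the ordinary CDF. Differentiating in one variable at a time gives
$$D_s\int K(\cdot,y)\,d\sigma(y)=F^s\sigma\quad\text{in the sense of distributions.}\tag{4.1}$$

Fix a smooth, strongly convex function $\Phi$ on $[0,1]^d$ such that $\mathcal D=\{\Phi\le0\}$ and $\partial_k\Phi\le-1$ on the face $\{x_k=0\}$. To obtain one, take a strongly convex defining function of $\mathcal D$ and add $\sum_k\psi(x_k)$, where $\psi$ is smooth, convex, steep at $0$, and zero away from $0$.

Fix a smooth nondecreasing function $\theta$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[1,\infty)$. For $0<\tau<1$, put $\theta_k=\theta(\partial_k\Phi/\tau)$ and $Z(s)=\{k:s_k=0\}$, and define
$$W_s=\prod_{s_k=+}\theta_k\prod_{s_k=-}(1-\theta_k)\prod_{s_k=0}(1-x_k)\cdot\det(\partial_j\theta_k)_{j,k\in Z(s)}.$$
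Convexity of $\Phi$ gives $W_s\ge0$. We also have $\sum_{Z(s)=\emptyset}W_s=1$ and $|\partial^\alpha W_s|\le C_\alpha\tau^{-|Z(s)|-|\alpha|}$.

For families of functions indexed by $s$, such as $F\sigma=(F^s\sigma)_s$ and $Dv=(D_sv)_s$, we write
$$[g,g']_B=\sum_s\int_BW_s\,g_s\,g_s'\,dx,\qquad [g]_B^2=[g,g]_B.$$

**Lemma 4.1.** The following hold for all small $\tau$, with constants independent of $\tau$.

(i) $\langle\sigma,\sigma'\rangle=[F\sigma,F\sigma']_\Omega$, and $\sigma(v)=[F\sigma,Dv]_\Omega$ for $v\in C_c^\infty(\Omega)$.

(ii) If $\sigma$ is supported in $\mathcal D$, then $W_sF^s\sigma=0$ outside $\mathcal D^+=\{\Phi\le C_0\tau^2\}$.

(iii) If $|h(x)|\le\tau$ and $W_s(x)\ne0$, then $|\nu_k(p(x))|\le C\tau$ for every $k$ with $s_k\nu_k(p(x))\le0$. Moreover, $\sum_s\int_{\{|h|\le r\}}W_s\,dx\le Cr$ for $r\le\tau$.

*Proof.* See Appendix A. ∎

By parts (i) and (ii), the portion of the objective outside $\mathcal D^+$ is the same for all feasible measures.

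To account for the mass constraint, choose $y^*\in\Omega$ strictly larger, in each coordinate, than every point of $\mathcal D\cup\operatorname{supp}\eta$. Put $\omega=\delta_{y^*}/\prod_k(1-y_k^*)$. Then $\langle\sigma,\omega\rangle$ is the total mass of any $\sigma$ supported in $\mathcal D\cup\operatorname{supp}\eta$. Define
$$\kappa_\tau=\frac{1-[F\eta,F\omega]_{\mathcal D^+}}{[F\omega]^2_{\mathcal D^+}},\qquad A=F(\eta+\kappa_\tau\omega),\qquad \mathcal E(\sigma)=[F\sigma-A]^2_{\mathcal D^+}.\tag{4.2}$$
This choice gives $[A,F\omega]_{\mathcal D^+}=1$.

Let $\mathcal C_\varepsilon$ be the convex set of signed measures $\sigma$ for which $(1-\varepsilon)P_0+\varepsilon\sigma$ is a probability measure on $\mathcal D$. Write $P^\varepsilon=(1-\varepsilon)P_0+\varepsilon\sigma_\varepsilon$.

**Lemma 4.2.** For small $\tau$ we have $0\le\kappa_\tau\le C$, and
$$\|\sigma-\sigma_\varepsilon\|^2\le\mathcal E(\sigma)-\mathcal E(\sigma_\varepsilon)\qquad\text{for all }\sigma\in\mathcal C_\varepsilon.$$

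*Proof.* All integrands in $[F\eta,F\omega]_\Omega=\langle\eta,\omega\rangle=1$ are nonnegative, so the numerator of $\kappa_\tau$ lies in $[0,1]$. The denominator is bounded below because, for $s=(+,\dots,+)$, we have $W_s=1$ and $F^s\omega\ge1$ on a fixed open subset of $\mathcal D$.

Since $P^\varepsilon-P_{\rm obs}=\varepsilon(\sigma_\varepsilon-\eta)$, the measure $\sigma_\varepsilon$ is the projection of $\eta$ onto $\mathcal C_\varepsilon$. Therefore
$$\|\sigma-\sigma_\varepsilon\|^2\le\|\sigma-\eta\|^2-\|\sigma_\varepsilon-\eta\|^2\qquad(\sigma\in\mathcal C_\varepsilon).\tag{4.3}$$
On $\mathcal C_\varepsilon$ we have $\langle\sigma,\omega\rangle=1$, so $\|\sigma-\eta\|^2$ differs from $\|\sigma-\eta-\kappa_\tau\omega\|^2$ by a constant. By Lemma 4.1, the latter differs from $\mathcal E(\sigma)$ by a constant. ∎

### 4.2. A One-Dimensional Profile

Call $f\in L^2_{\rm loc}(\mathbb R)$ *admissible* if $f=0$ on $(-\infty,0)$ and the distribution $N_f=f^{(d)}+\mathbb I_{(0,\infty)}$ is nonnegative. In the application, $f$ is the rescaled CDF of $\sigma_\varepsilon$ along a normal line, and $N_f$ is the rescaled solution on that line.

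**Lemma 4.3.** A unique admissible $f$ minimizes $\int_0^\infty(f-1)^2$. Write $N=N_f$. There is $L_d\in(0,\infty)$ such that $f=1$ on $[L_d,\infty)$ and the restriction of $N$ to $[0,L_d]$ is purely atomic with mass $L_d$.

If $d=2$, then $L_2=2$ and this restriction is $\frac32\delta_0+\frac12\delta_2$. If $d\ge3$, it has infinitely many atoms, which accumulate only at $L_d$.

*Proof.* See Appendix B. ∎

From now on $f$ denotes this minimizer. We set
$$e_d=\int_0^\infty(f-1)^2\,dz,\qquad c_d=\|f^{(d-1)}\|_\infty=\sup_{z\ge0}\bigl|N([0,z])-z\bigr|.$$
Then $0<c_d<\infty$, and $c_2=3/2$.

### 4.3. The Boundary Layer of the Solution

We use the following form of the classical smoothing inequality.

**Lemma 4.4.** For probability measures $P,P'$ on $\mathcal D$ and all small $r>0$,
$$|\Delta(P)-\Delta(P')|\le C\bigl(r+r^{1/2-d}\|P-P'\|\bigr).$$
In particular, $\Delta$ is weakly continuous.

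*Proof.* Let $B\subset\mathcal D$ be convex. Mollify, at radius $r$, the indicators of its inner and outer parallel sets at distance $r$. This gives functions $v^-\le\mathbb I_B\le v^+$, each of which is an average of indicators of convex sets. They agree and are locally constant outside the $2r$-neighborhood of $\partial B$, whose volume is at most $Cr$ uniformly in $B$.

For $v\in C_c^\infty(\Omega)$, integration by parts gives
$$|\sigma(v)|\le\|\sigma\|\,\|\partial_1\cdots\partial_dv\|_{L^2}.\tag{4.4}$$
Hence
$$P(B)-P_0(B)\le(P-P_0)(v^+)+Cr\le\Delta(P')+Cr^{1/2-d}\|P-P'\|+Cr.$$
Use $v^-$ for the opposite sign, and then exchange $P$ and $P'$. ∎

We can now state the main result.

**Theorem 4.5.** Under Assumption 2.1, the limit $\kappa=\lim_{\tau\to0}\kappa_\tau\ge0$ exists. For $p\in\Gamma^*$, define the amplitude and the thickness
$$a(p)=F^{s(p)}\eta(p)+\kappa\prod_{k}\frac{\mathbb I(\nu_k(p)>0)}{1-p_k},\qquad b(p)=\left(\frac{a(p)\,|\nu_1(p)\cdots\nu_d(p)|}{\rho(p)}\right)^{1/d}.$$
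Set $a=b=0$ on $\Gamma\setminus\Gamma^*$, and let $M=\int_\Gamma\rho\,b\,dS$. The following hold as $\varepsilon\to0$.

(i) $\varepsilon^{-1/d}\Delta(P^\varepsilon)\to c_dM$.

(ii) For every continuous, compactly supported function $\Psi$ on $\Gamma\times\mathbb R$,
$$\varepsilon^{-1/d}\int\Psi\bigl(p(x),\varepsilon^{-1/d}h(x)\bigr)\,d(P^\varepsilon-P_0)(x)\to\int_\Gamma\rho\,b\int_{[0,L_d]}\Psi\bigl(p,b(p)z\bigr)\,\bigl(N(dz)-dz\bigr)\,dS(p).$$

(iii) $\liminf\varepsilon^{-1/d}d_{\rm TV}(P^\varepsilon,P_0)\ge L_dM$.

Moreover, $M>0$ unless $\eta$ is concentrated on a certain Lebesgue-null set that depends only on $\mathcal D$. In particular, $M>0$ whenever $\eta$ has a density.

*Proof.* See Appendix C. ∎

The term $F^{s(p)}\eta(p)$ is a weighted mass of the unpredictable data in the orthant that points outward from $p$. Part (ii) says that, after rescaling, the band of depth $L_d\,b(p)\,\varepsilon^{1/d}$ below $p$ is emptied. Its mass is placed on sheets, one for each atom of $N$.

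The same error appears on the parameter space.

**Corollary 4.6.** Let $P^n_\Lambda$ be the output of the naïve algorithm for $n$ iid initial samples. Alternatively, let it be the output of the binning algorithm for a sequence of partitions whose largest cell diameter tends to zero, with at least one sample in each cell of positive weight. Let $P_{\rm update}$ be any pullback of $P_0$. Then, almost surely,
$$\lim_{n\to\infty}\ \sup_{B\text{ convex}}\bigl|P^n_\Lambda(Q^{-1}(B))-P_{\rm update}(Q^{-1}(B))\bigr|=\Delta(P^\varepsilon)=\bigl(c_dM+o(1)\bigr)\varepsilon^{1/d}.$$

*Proof.* The node sets converge almost surely to $\mathcal D$. Dividing a weight among the samples in a cell moves it by at most the diameter of that cell. By Lemma 3.1, the push-forward of $P^n_\Lambda$ therefore converges weakly to $P^\varepsilon$. Apply Lemma 4.4 and Theorem 4.5(i). ∎

## 5. The example revisited

In the example of Section 2.3, take $s=(0,0)$. On $\mathcal D$ we have $F^s\eta=1$ and $F^s\omega=\prod_k(1-x_k)^{-1}$. For small $\tau$, this pattern alone contributes $\int\det(\partial_j\theta_k)\,dx=1$ to $[F\eta,F\omega]_{\mathcal D^+}$, by the change of variables $x\mapsto\nabla\Phi(x)$. Hence $\kappa=0$.

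Thus $a=1$ on the lower left arc and $a=0$ elsewhere. For a disk of any radius,
$$M=\frac1{\sqrt\pi}\int_0^{\pi/2}\sqrt{\sin u\cos u}\,du\approx0.478,\qquad\Delta(P^\varepsilon)\sim\tfrac32M\sqrt\varepsilon\approx0.717\sqrt\varepsilon.$$
The emptied band has depth $2\sqrt{\varepsilon|\nu_1\nu_2|/\rho}$. Three quarters of its mass go to the circle, and one quarter goes to the inner edge of the band. At $\varepsilon=10^{-4}$, the leading term of the error is about 72 times the unpredictable mass.

## 6. Conclusions

For a smooth, strongly convex predicted support, the distributions-based method turns a violation of predictability of size $\varepsilon$ into an error of order $\varepsilon^{1/d}$. More samples or finer bins do not remove this error. Discarding the observations outside $\mathcal D$ before solving the QP does remove it, since the target is then $P_0$.

Our result in total variation is only a lower bound. We have also taken the large-sample limit before letting $\varepsilon\to0$. A matching upper bound in total variation, the joint limit, and nonconvex supports are not treated here.

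## References

[1] S. Amaral, D. Allaire, and K. Willcox, *Optimal $L_2$-norm empirical importance weights for the change of probability measure*, Stat. Comput., 27 (2017), pp. 625–643.

[2] S. Basu and J. Kim, *Solving the marginal-constrained stochastic inverse problem via optimal transport*, arXiv:2612.23826, 2026.

[3] K. O. Bergstrom, T. D. Butler, and T. Wildey, *A distributions-based approach to data-consistent inversion*, arXiv:2404.11886, 2024.

[4] T. Butler, J. Jakeman, and T. Wildey, *Combining push-forward measures and Bayes' rule to construct consistent solutions to stochastic inverse problems*, SIAM J. Sci. Comput., 40 (2018), pp. A984–A1011.

[5] R. C. Dalang and F. Russo, *A prediction problem for the Brownian sheet*, J. Multivariate Anal., 26 (1988), pp. 16–47.

[6] B. Fuglede, *Symmetric function kernels and sweeping of measures*, arXiv:1605.08660, 2016.

[7] E. Khmaladze, *Towards an innovation theory of spatial Brownian motion under boundary conditions*, Georgian Math. J., 8 (2001).

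[8] Q. Li, L. Wang, and Y. Yang, *Least-squares problem over probability measure space*, arXiv:2501.09097, 2025.

[9] H. Niederreiter and J. M. Wills, *Diskrepanz und Distanz von Maßen bezüglich konvexer und Jordanscher Mengen*, Math. Z., 144 (1975), pp. 125–134.

[10] H. Robbins, *Junction phenomena for optimal control with state-variable inequality constraints of third order*, J. Optim. Theory Appl., 31 (1980), pp. 85–99.

[11] K.-O. Widman, *Hölder continuity of solutions of elliptic systems*, Manuscripta Math., 5 (1971), pp. 299–308.

[12] N. Zorii, *Inner Riesz pseudo-balayage and its applications to minimum energy problems with external fields*, arXiv:2301.00385, 2023.

## Appendix A. Proof of Lemma 4.1

**(i)** Fix $y,y'\in\Omega$. For each $k$, define the following functions of $x_k$:
$$m^k_\pm=\ell_\pm(x_k,y_k)\,\ell_\pm(x_k,y_k'),\qquad m_0^k=(1-x_k)\,\ell_0(x_k,y_k)\,\ell_0(x_k,y_k').$$
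Inspecting the three intervals determined by $y_k$ and $y_k'$ shows that $m_0^k$ is Lipschitz, that $(m_0^k)'=m_+^k-m_-^k$, and that $m_0^k(1)=0$.

Define a Lipschitz map $T$ on the cube by
$$T_k(x)=\int_0^{x_k}m_-^k+\theta_k(x)\,m_0^k(x_k).$$
Its derivatives are
$$\partial_jT_k=\delta_{jk}\bigl((1-\theta_k)m_-^k+\theta_km_+^k\bigr)+m_0^k\,\partial_j\theta_k.$$
Expanding the determinant in principal minors of the second term gives
$$\det(\partial_jT_k)=\sum_sW_s\,F^s\delta_y\,F^s\delta_{y'}.$$

On the face $\{x_k=0\}$ we have $\theta_k=0$, so $T_k=0$. On the face $\{x_k=1\}$ we have $T_k=\gamma_k:=1-\max\{y_k,y_k'\}$. By Stokes' theorem, $\int dT_1\wedge\dots\wedge dT_d$ does not change when the $T_k$ are replaced, one at a time, by $\gamma_kx_k$. Indeed, $T_k-\gamma_kx_k$ vanishes on the two faces normal to the $k$th axis, and on every other face one of the remaining components is constant.

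The integral therefore equals $\prod_k\gamma_k=K(y,y')$. Integrating against $\sigma\otimes\sigma'$ proves the first identity.

For the second identity, let $\sigma'$ have density $(-1)^d\partial_1^2\cdots\partial_d^2v$. Then $\int K(\cdot,y)\,d\sigma'(y)=v$, and $F\sigma'=Dv$ by (4.1).

**(ii)** If $W_s(x)\ne0$, then
$$s_k\partial_k\Phi(x)\ge-\tau\ \text{ when }s_k\neq0,\qquad|\partial_k\Phi(x)|\le\tau\ \text{ when }s_k=0.\tag{A.1}$$
If also $F^s\delta_y(x)\neq0$, then $s_k(y_k-x_k)\ge0$ for all $k$. Hence $\nabla\Phi(x)\cdot(y-x)\ge-\sqrt d\,\tau|y-x|$. For $y\in\mathcal D$, strong convexity now gives
$$0\ge\Phi(y)\ge\Phi(x)-\sqrt d\,\tau|y-x|+c|y-x|^2\ge\Phi(x)-C_0\tau^2.$$

**(iii)** For $|h(x)|\le\tau$ and $p=p(x)$, we have $\nabla\Phi(x)=|\nabla\Phi(p)|\,\nu(p)+O(\tau)$. The first claim follows from (A.1).

Because the Gauss map is a diffeomorphism, the set of $p\in\Gamma$ with $|\nu_k(p)|\le C\tau$ for all $k\in Z(s)$ has area $O(\tau^{|Z(s)|})$. Since $W_s\le C\tau^{-|Z(s)|}$, the second claim follows. ∎

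## Appendix B. Proof of Lemma 4.3

**The dual problem.** Over nonnegative $U\in L^1(0,\infty)\cap H^d(0,\infty)$, minimize
$$I(U)=\int_0^\infty\Bigl(\tfrac12(U^{(d)})^2+U\Bigr)dz-(-1)^dU^{(d-1)}(0).$$
Choose a smooth $f_0$ that equals $0$ on $(-\infty,0]$, equals $1$ for large $z$, and satisfies $|f_0^{(d)}|\le\frac12$. Then
$$U^{(d-1)}(0)=-\int_0^\infty(1-f_0)U^{(d)}-(-1)^d\int_0^\infty f_0^{(d)}U,$$
so $I(U)\ge\frac14\|U^{(d)}\|_2^2+\frac12\|U\|_1-C$. By the Gagliardo–Nirenberg inequality, minimizing sequences are bounded in $H^d$. A minimizer $U$ exists by weak lower semicontinuity.

Put $f=1+(-1)^dU^{(d)}$ on $(0,\infty)$ and $f=0$ on $(-\infty,0)$. For $\varphi\in C_c^\infty(\mathbb R)$, the derivative of $I$ at $U$ in the direction $\varphi$ is $N_f(\varphi)$. Hence $N=N_f$ is a nonnegative measure carried by $\{z\ge0:U(z)=0\}$, and $f$ is admissible.

It follows that $f\in C^{d-2}(\mathbb R)$ and $U\in C^{2d-2}(0,\infty)$. Continuity of $f$ at $0$ shows that $U\not\equiv0$.

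On each component of $\{U>0\}$, the function $U$ is a polynomial with $(-1)^dU^{(2d)}=-1$. Such a component is bounded, since $U\in L^1$. If it has length $l$, then the integral of $(U^{(d)})^2$ over it is at least $c\,l^{2d+1}$.

**Compact support.** We use Widman's hole-filling device [11]. Let $H(z)=\int_z^\infty(U^{(d)})^2$. Suppose that $[z,z']\subset(0,\infty)$ contains $d$ distinct zeros of $U$. By Rolle's theorem, each $U^{(j)}$ with $j<d$ vanishes somewhere in this interval. Therefore
$$\|U^{(j)}\|_{L^2(z,z')}\le(z'-z)^{d-j}\|U^{(d)}\|_{L^2(z,z')}.$$

Let $\zeta$ be a smooth step that rises from $0$ to $1$ across $[z,z']$, with $|\zeta^{(j)}|\le C(z'-z)^{-j}$. The variations $(1+u\zeta)U$ are allowed for small $u$ of either sign, so
$$\int U^{(d)}(\zeta U)^{(d)}+\int\zeta U=0.$$
Leibniz's rule gives $H(z')\le C(H(z)-H(z'))$. Thus $H(z')\le qH(z)$, where $q<1$ depends only on $d$.

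Let $L_d=\sup\{z:U(z)>0\}$. If zeros of $U$ accumulate at $z^*$, then $H(z^*)\le qH(z^*)$, so $U=0$ on $[z^*,\infty)$. The zeros in $[0,L_d)$ are therefore isolated.

If $L_d$ were infinite, the positive zeros would form an unbounded sequence $z_1<z_2<\cdots$. The values $H(z_i)$ would decay geometrically, and $c(z_{i+1}-z_i)^{2d+1}\le H(z_i)$ would make the gaps summable. This is a contradiction, so $L_d<\infty$.

Consequently $f=1$ on $[L_d,\infty)$, and $N$ is purely atomic on $[0,L_d]$. Its mass there is $L_d$, because $f^{(d-1)}$ vanishes outside $[0,L_d]$.

**Optimality.** For any admissible $g$,
$$g(z)-f(z)=\int\frac{(z-w)_+^{d-1}}{(d-1)!}\,d(N_g-N)(w).$$
By Fubini's theorem and Taylor's formula,
$$\int_0^\infty(g-f)(f-1)=\int U\,d(N_g-N)=\int U\,dN_g\ge0.$$
Hence $f$ is the unique minimizer.

For $d=2$, the same computation applies to $U=z(2-z)_+^3/24$. This function gives $f=\frac32z-\frac12z^2$ on $[0,2]$, and the stated atoms.

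**Infinitely many atoms for $d\ge3$.** Suppose that there are only finitely many. Let $\alpha$ be the largest atom in $(0,L_d)$, or let $\alpha=0$ if there is none. With $w=L_d-z$, the regularity of $U$ at $L_d$ gives
$$(2d)!\,U=c\,w^{2d-1}-(-1)^dw^{2d}\quad\text{on }[\alpha,L_d],$$
and $U\ge0$ forces $c\ge0$. This polynomial has no multiple zero with $w\neq0$. An atom $\alpha>0$ would be such a zero, so $\alpha=0$.

On $[0,L_d]$, the derivative $f'=(-1)^dU^{(d+1)}$ is then $w^{d-2}$ times a polynomial of degree one in $w$. If $d$ is odd, the root of that polynomial is not positive, which contradicts $f'(0)=0$. If $d$ is even, then $d\ge4$ and $f'(0)=f''(0)=0$, which would require a double root at $w=L_d$. Both cases are impossible. ∎

## Appendix C. Proof of Theorem 4.5

Put $t=\varepsilon^{1/d}$ and $\tau=t^{3/4}$, so that $t=o(\tau)$ and $\tau^2=o(t)$. We first let $\varepsilon\to0$ along a sequence on which $\kappa_\tau$ converges to some $\kappa$, and we define $a$ and $b$ with this $\kappa$. Step 2 shows that the limit does not depend on the sequence.

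By Assumption 2.1, each $F^s\eta$ is continuous. Hence $a$ is bounded and is continuous on $\Gamma^*$, and $b$ is continuous on $\Gamma$. Also $A_{s(p)}(p)\to a(p)$ uniformly on $\Gamma^*$.

### Step 1. A trial measure

Let $\tilde f$ be the convolution of $f$ with a smooth probability density supported in $[0,\delta_1]$. Then $\tilde f=0$ on $(-\infty,0]$, $\tilde f=1$ for large $z$, and $\tilde f^{(d)}\ge-1$. Choose $\beta\in C^\infty(\Gamma)$ with $b<\beta\le b+\delta_2$. Near $\Gamma$, let
$$\chi(x)=\tilde f\left(\frac{h(x)}{t\,\beta(p(x))}\right),$$
and extend $\chi$ by $1$ inside $\mathcal D$ and by $0$ outside.

Let $\eta^t$ be a mollification of $\eta$ at radius $t$, and let $A^t=F(\eta^t+\kappa_\tau\omega)$. By Assumption 2.1,
$$m(t):=\sup_{k,c}\eta\{|y_k-c|\le t\}\to0.$$
We have $|F_{\eta^t}(x)-F_\eta(x)|\le\sum_k\eta\{|y_k-x_k|\le t\}$. The right side is at most $d\,m(t)$, and its integral is at most $2dt$. By Lemma 4.1(i),
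$$[A^t-A]_\Omega^2=\|\eta^t-\eta\|^2=o(t).\tag{C.1}$$
For a nonempty set $J$ of coordinates, the marginal density of $\eta^t$ in those coordinates is at most $Cm(t)t^{-|J|}$. Thus, uniformly on $\mathcal D$,
$$A^t_s-A_s=o(1),\qquad\Bigl(\prod_{k\in J}\partial_k\Bigr)A_s^t=o(t^{-|J|}).\tag{C.2}$$

Let $D_s^*$ be the formal adjoint of $D_s$. Define the smooth signed density
$$\tilde\sigma=\sum_sD_s^*\bigl(W_s\,\chi\,A_s^t\bigr),$$
which is supported in $\mathcal D$.

*Its density.* On the interior of $\{\chi=1\}$, Lemma 4.1(i) gives $\tilde\sigma=\eta^t+\kappa_\tau\omega$. This vanishes at depths greater than $t$ in $\mathcal D$. So $\tilde\sigma$ is supported in a layer $0\le h\le Ct$.

In this layer, expand $\tilde\sigma$ by Leibniz's rule. Each derivative of $\chi$ costs a factor $O(1/t)$, and $D_s^*$ has order $d-|Z(s)|$. By (C.2), the bounds on $\partial^\alpha W_s$, and $t=o(\tau)$, every term is $o(t^{-d})$ unless $Z(s)=\emptyset$ and all $d$ derivatives fall on $\chi$. Since $\nabla h=-\nu$, we obtain
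$$t^d\tilde\sigma=\beta^{-d}\,\tilde f^{(d)}\Bigl(\frac h{t\beta}\Bigr)\sum_{Z(s)=\emptyset}W_sA_s\prod_ks_k\nu_k+o(1).$$

If some $|\nu_k|\le C\tau$, then both the sum and $\rho b^d$ are $O(\tau)$. Otherwise, Lemma 4.1(iii) shows that $W_{s(p)}=1$ and that all other weights vanish. In both cases the sum is $\rho b^d+o(1)$. Uniformly in the layer, therefore,
$$\varepsilon\tilde\sigma=\rho\,(b/\beta)^d\,\tilde f^{(d)}\Bigl(\frac h{t\beta}\Bigr)+o(1),\tag{C.3}$$
where $\rho$, $b$, and $\beta$ are evaluated at $p(x)$.

*Its energy.* By (4.1), $\langle\tilde\sigma,\sigma'\rangle=[\chi A^t,F\sigma']_\Omega$ for every $\sigma'$. Take $\sigma'=\tilde\sigma-\eta-\kappa_\tau\omega$. Then
$$\|\sigma'\|^2=[\chi A^t-A,F\sigma']_\Omega,\qquad\text{so}\qquad[F\tilde\sigma-A]_\Omega^2\le[\chi A^t-A]^2_\Omega.$$
By Lemma 4.1(ii), the contributions to the two sides from outside $\mathcal D^+$ are equal. Together with (C.1), this gives
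$$\mathcal E(\tilde\sigma)^{1/2}\le[(1-\chi)A]_{\mathcal D^+}+o(\sqrt t).$$

We estimate $[(1-\chi)A]^2_{\mathcal D^+}$ in three parts, using Lemma 4.1(iii).

- The region $\mathcal D^+\setminus\mathcal D$ contributes $O(\tau^2)=o(t)$.
- Within the layer, patterns with $Z(s)\ne\emptyset$ occur only where some $|\nu_k|\le C\tau$, and there $\beta\le\delta_2+o(1)$. They contribute at most $(C_1\delta_2+o(1))t$, where $C_1$ does not depend on $\beta$.
- By dominated convergence, the remaining patterns contribute $t\int_\Gamma a^2\beta\,dS\int_0^\infty(1-\tilde f)^2+o(t)$.

*Its mass.* By (4.2), (C.1), and Lemma 4.1(iii),
$$1-\tilde\sigma(\mathcal D)=[A-\chi A^t,F\omega]_{\mathcal D^+}=O(t)+o(\sqrt t).$$
Put
$$\sigma^\flat=\tilde\sigma+(1-\tilde\sigma(\mathcal D))P_0,\qquad P^\flat=(1-\varepsilon)P_0+\varepsilon\sigma^\flat.$$
Since $\tilde f^{(d)}\ge-1$ and $\max_\Gamma b/\beta<1$, formula (C.3) shows that $P^\flat$ is a probability measure for small $t$. Thus $\sigma^\flat\in\mathcal C_\varepsilon$. The mass correction changes $\mathcal E^{1/2}$ by $o(\sqrt t)$, so
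$$\limsup\frac{\mathcal E(\sigma^\flat)}t\le\int_\Gamma a^2\beta\,dS\int_0^\infty(1-\tilde f)^2+C_1\delta_2.\tag{C.4}$$
The right side tends to $e_d\int_\Gamma a^2b\,dS$ as $\delta_2\to0$ and then $\delta_1\to0$. By Lemma 4.2, we also have $\mathcal E(\sigma_\varepsilon)=O(t)$.

### Step 2. Convergence of $\kappa_\tau$

The sets $\mathcal C_\varepsilon$ increase as $\varepsilon$ decreases. By (4.3), the whole family $\sigma_\varepsilon$ is therefore Cauchy in $\|\cdot\|$ as $\varepsilon\to0$. So for a fixed $y\in\mathcal D$, the quantity $\langle\sigma_\varepsilon-\eta,\delta_y\rangle$ has a limit.

Along our sequence, Lemma 4.1 gives
$$\langle\sigma_\varepsilon-\eta,\delta_y\rangle-\kappa_\tau=[F\sigma_\varepsilon-A,F\delta_y]_{\mathcal D^+}=O(\sqrt t).$$
All limit points of the bounded family $\kappa_\tau$ therefore coincide.

### Step 3. The matching lower bound

We show that
$$\liminf\frac{\mathcal E(\sigma_\varepsilon)}t\ge e_d\int_\Gamma a^2b\,dS.\tag{C.5}$$
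Pass to a sequence that attains the lower limit. For $p\in\Gamma^*$, put
$$g_\varepsilon(p,z)=F^{s(p)}\sigma_\varepsilon\bigl(p-tz\,\nu(p)\bigr).$$
This vanishes for $z<0$, because the orthant of integration then lies strictly beyond the tangent plane at $p$.

For $(p,z)$ in a compact subset of $\Gamma^*\times\mathbb R$ and $t$ small, we have $W_{s(p)}=1$ at the point $p-tz\nu(p)$, and all other weights vanish there. The volume element is $t(1+O(t))\,dz\,dS$. Hence a subsequence of $g_\varepsilon$ converges weakly in $L^2_{\rm loc}(\Gamma^*\times\mathbb R)$ to a function $g$ that vanishes for $z<0$ and satisfies
$$\int_\Gamma\int_0^\infty(g-a)^2\,dz\,dS\le\liminf\frac{\mathcal E(\sigma_\varepsilon)}t.\tag{C.6}$$

Take nonnegative $\zeta\in C_c^\infty(\Gamma^*)$ and $\varphi\in C_c^\infty(\mathbb R)$, and let $v=\zeta(p)\varphi(h/t)$. Then
$$t^dD_{s(p)}v=(-1)^d|\nu_1\cdots\nu_d|\,\zeta\,\varphi^{(d)}(h/t)+O(t).$$
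By Lemma 4.1(i),
$$0\le t^{-1}P^\varepsilon(v)\to\int_\Gamma\zeta\int_{\mathbb R}\Bigl(\rho\,\mathbb I(z>0)\,\varphi+(-1)^d|\nu_1\cdots\nu_d|\,g\,\varphi^{(d)}\Bigr)dz\,dS.$$
Letting $\varphi$ range over a countable dense family, we conclude that, for almost every $p$,
$$|\nu_1\cdots\nu_d|\,\partial_z^dg(p,\cdot)+\rho(p)\,\mathbb I_{(0,\infty)}\ge0.$$

Where $a(p)>0$, this says that $z\mapsto g(p,b(p)z)/a(p)$ is admissible. Thus $\int_0^\infty(g-a)^2\,dz\ge e_d\,a^2b$. The same inequality is trivial where $a(p)=0$. Together with (C.6), this proves (C.5).

Combining (C.4), (C.5), and Lemma 4.2 gives
$$\limsup t^{-d-1/2}\|P^\varepsilon-P^\flat\|\le\gamma,\tag{C.7}$$
where $\gamma\to0$ as $\delta_2\to0$ and then $\delta_1\to0$. By (C.3), and since $\varepsilon=o(t)$, the density of $P^\flat-P_0$ is
$$\rho\,(b/\beta)^d\,\tilde f^{(d)}\Bigl(\frac h{t\beta}\Bigr)\quad\text{up to an error of }L^1\text{ norm }o(t).\tag{C.8}$$

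### Step 4. Proof of (i)

We claim that
$$t^{-1}\Delta(P^\flat)\to\|\tilde f^{(d-1)}\|_\infty\int_\Gamma\rho\,b^d\beta^{1-d}\,dS.\tag{C.9}$$

For the lower bound, fix $z_0>0$ and remove the layer $\{h\le tz_0\beta(p)\}$ from $\mathcal D$. The remaining set is convex for small $t$, because its boundary is $C^2$-close to $\Gamma$. By (C.8), its measure under $P^\flat-P_0$ is
$$-t\,\tilde f^{(d-1)}(z_0)\int_\Gamma\rho\,b^d\beta^{1-d}\,dS+o(t).$$

For the upper bound, fix $\delta>0$ and let $B\subset\mathcal D$ be convex. Suppose first that $B$ contains a ball of radius $\delta$. Parametrize a point $x$ of the layer by $h(x)$ and by the point $p'\in\Gamma$ at which the ray from the center of the ball through $x$ leaves $\mathcal D$. These rays cross $\Gamma$ at angles bounded below in terms of $\delta$. Hence, uniformly in $B$,
$$p(x)=p'+O(t),\qquad dx=(1+O(t))\,dh\,dS(p').$$
Within the layer, each ray meets $B$ in a set of the form $\{h>h_0(p')\}$, up to an endpoint. Integrating (C.8) in $h$ bounds $t^{-1}|(P^\flat-P_0)(B)|$ by the right side of (C.9) plus $o(1)$.

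If $B$ contains no ball of radius $\delta$, then by John's ellipsoid theorem it lies in a slab of width at most $2d\delta$. Every hyperplane meets $\Gamma$ in a null set. By compactness, the area of $\Gamma$ inside a slab therefore tends to zero uniformly with the width of the slab. So the upper limit of $t^{-1}\sup|(P^\flat-P_0)(B)|$ over such sets $B$ tends to zero with $\delta$. This proves (C.9).

By (C.7) and Lemma 4.4 with $r=\delta t$,
$$\limsup t^{-1}|\Delta(P^\varepsilon)-\Delta(P^\flat)|\le C(\delta+\delta^{1/2-d}\gamma).$$
Let $\delta_2\to0$, then $\delta_1\to0$, and finally $\delta\to0$. The right side of (C.9) tends to $c_dM$, which proves (i).

### Step 5. The remaining assertions

Let $\Psi$ be smooth with compact support, and let $v=\Psi(p,h/t)$. Then $\|\partial_1\cdots\partial_dv\|_{L^2}\le C_\Psi t^{1/2-d}$. By (4.4) and (C.7),
$$\limsup t^{-1}|(P^\varepsilon-P^\flat)(v)|\le C_\Psi\gamma.$$
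By (C.8),
$$t^{-1}(P^\flat-P_0)(v)\to\int_\Gamma\rho\,b^d\beta^{1-d}\int\Psi(p,\beta z)\,\tilde f^{(d)}(z)\,dz\,dS.$$
Letting $\delta_2\to0$ and then $\delta_1\to0$ gives (ii) for smooth $\Psi$. This also shows that the rescaled positive measures $t^{-1}P^\varepsilon$ are bounded on compact subsets of $\Gamma\times\mathbb R$, as are the measures $t^{-1}P_0$. Uniform approximation extends (ii) to continuous $\Psi$.

By Lemma 4.3, the limit in (ii) is the difference of two mutually singular positive measures, each of mass $L_dM$. The total variation norm is lower semicontinuous under vague convergence, which gives (iii).

Finally, let $\mathcal N$ be the union of the outward normal rays from the points of $\Gamma\setminus\Gamma^*$. This set is Lebesgue-null. Every $y\notin\mathcal D\cup\mathcal N$ has its nearest point $p$ in $\Gamma^*$, and lies in the open orthant
$$O(p)=\{y':s_k(p)(y_k'-p_k)>0\text{ for all }k\}.$$
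Countably many of these orthants cover the complement of $\mathcal D\cup\mathcal N$. If $\eta$ is not concentrated on $\mathcal N$, then $\eta(O(p))>0$ for some $p\in\Gamma^*$. Since $\kappa\ge0$, this gives $a(p)>0$. Continuity of $b$ then gives $M>0$. ∎
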